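# Random Intensity Shifts and the Limits of Intensity Twisting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giesecke & Shkolnik (2011) estimate the tail of the event count in a system of $n$ names by adding a constant to the total intensity. This paper asks how much any other twist of the total intensity could gain. We construct a random, time-dependent additive shift whose law does not depend on the model. Suppose that the total intensity is $O(n)$ and that the log-intensities are uniformly Lipschitz in time and in the past event times. Then the second moment under this shift is within a factor $\exp(O(\sqrt n))$ of that under the best twist. In the worst case, no twist that learns the model only from its own sample path improves the order $\sqrt n$. For time-homogeneous Markov chains, a random constant shift loses only a factor $O(n)$.

Under the same regularity conditions, and for exponentially small probabilities, the time-dependent shift is asymptotically optimal whenever some twist is. Such a twist exists for homogeneous pools, but not for two classes of independent names with different rates. Exogenous risk factors are conditioned on throughout.

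## 1 Introduction

This paper studies how far importance sampling (IS) can go by changing the total arrival rate of a point process. Consider $n$ names, such as firms or system components, each of which experiences one event. The goal is to estimate the small probability that at least $m=\lceil\mu n\rceil$ events occur by a fixed horizon.

Giesecke & Shkolnik (2011) multiply all component intensities by a common *twisting process*. They single out the twist that adds a constant to the total intensity, and they tune that constant by simulation. The resulting estimator is asymptotically optimal if part of the log-likelihood ratio concentrates superexponentially. Yet a twisting process can be any functional of the history, and the constant shifts form only a one-parameter family. When a shift performs badly, would a better twist have helped? How much must one know about the model to find it?

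We show that, for a large class of models, the additive form loses little and no knowledge of the model is needed. It suffices to draw the shift at random from a fixed distribution. There are three main results.

First, suppose the intensities depend only on the ordered list of past names, as in a time-homogeneous Markov chain. Draw a constant shift from an exponential distribution. The second moment is then at most $e(m+1)$ times that of any twist, for all $m$ and all rates (Theorem 3.1).

Second, let the intensities also depend on time and on past event times. Assume that the total intensity is at most $H$ and that the log-intensities are $L$-Lipschitz in these times, with $H\ge m$ and $HL\le m^2$. Let the shift follow a random walk. The second moment is then at most $O(m^3)\exp(46\sqrt{HL})$ times that of any twist (Theorem 4.2). The dependence on the number and identities of past events is otherwise arbitrary. We need no mean-field structure, Markov property, monotonicity or large deviations principle.

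Third, both losses have the right order. A twist that sees the model only through the intensities along its own path loses a factor of order $m$ on some birth process. It loses a factor $\exp(c\sqrt{Lm})$ on some Lipschitz model with $H=8m$, once $Lm$ is large (Theorem 6.1).

These results delimit the scope of intensity twisting. In the regular large-system regime, one estimator is asymptotically optimal whenever any twist is. This includes homogeneous self-exciting pools with general memory. It excludes a pool of independent names with two different rates, where the rule that assigns events to names must also change. Our upper bounds continue to hold when that rule is replaced by another regular one.

After a review of earlier work, Section 2 sets up the comparison. Sections 3 and 4 treat the two shifts. Section 5 draws the asymptotic consequences, Section 6 gives the lower bounds, and Section 7 describes the implementation. Section 8 closes the paper, and the Appendix contains the proofs.

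### 1.1 Related literature

The additive shift and the class of twists are due to Giesecke & Shkolnik (2011); see also the survey of Spiliopoulos (2015). Djehiche, Hult & Nyquist (2016) obtain the same shift from a Hamilton–Jacobi subsolution. They prove asymptotic optimality for homogeneous Markov pools and observe that the shift does not come from a potential when groups have different rates. Bassamboo & Jain (2006) treat doubly-stochastic models. Deng, Giesecke & Lai (2012) use resampling and require a mimicking Markov chain. These papers analyze particular schemes asymptotically. We compare one scheme with all twists at finite $n$.

Mixing over a tilting parameter is an established device. See Sadowsky & Bucklew (1990), Chan & Lai (2007), Glasserman & Juneja (2008), and especially the universal simulation distributions of Bucklew, Nitinawarat & Wierer (2004). Deo & Murthy (2021) develop black-box samplers for static tail problems. Dominating a class of densities by a single density is the theme of universal coding (Shtarkov 1987), from which we borrow the notion of regret. Here the competing twists are arbitrary functionals of the history, and the main task is to reduce them to a small family of shifts.

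That reduction is related to the approximation of low-complexity Gibbs measures by mixtures of product measures (Eldan 2018, Austin 2019). Those results control transportation distance or relative entropy. A second-moment bound needs stronger control, and we prove a pointwise density bound.

For time-homogeneous chains, the benchmark of Section 3 is the second moment of the classical estimator that conditions on the embedded chain; see Fox & Glynn (1990). Gertsbakh, Neuman & Vaisman (2013) estimate the required convolution of exponentials by Poisson sampling, with a bound that is exponential in the spread of the rates. In the models of Section 4, the holding times given the names are in general neither independent nor exponential.

## 2 Clocks and selection rules

Scale time so that the horizon is $1$, and fix $1\le m\le n$. Let $S_k$ be the time and $I_k$ the name of the $k$th event, with $S_0=0$ and $I=(I_1,\dots,I_m)$. We estimate $y=\mathbb P(\xi)$, where $\xi=\{S_m<1\}$. Let
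$$\mathcal S=\{s:0<s_1<\dots<s_m<1\},$$
and let $\mathcal I$ be the set of ordered lists of $m$ distinct names. For $s\in\mathcal S$, write $x_k=s_k-s_{k-1}$. The maximum norm is denoted by $\|\cdot\|$.

The intensity $p^j(t)=p^j(t;s,i)$ of name $j$ is a measurable function of $t$ and of the events $(s_k,i_k)$ strictly before $t$. It is integrable in $t$, positive while $j$ survives, and zero afterwards. Put $p=\sum_jp^j$. On $\xi$, the first $m$ events have density
$$\phi(s,i)=\prod_{k=1}^m p^{i_k}(s_k)\,\exp\Big(-\int_0^{s_m}p(t)\,dt\Big).$$

If the model has exogenous factors, we leave their law unchanged and condition on their path. All probabilities and moments, including $y$, are then conditional. Our comparisons of second moments can be averaged over the factors when their constants are deterministic.

A change of intensities has two ingredients, both functions of time and history. The *clock* $q(t)$ is the new total intensity. The *selection rule* $\pi^j(t)>0$ is the probability that an event at $t$ is assigned to survivor $j$. The new density is $f_q\pi$, where
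$$f_q(s,i)=\prod_{k=1}^m q(s_k)\,\exp\Big(-\int_0^{s_m}q(t)\,dt\Big),\qquad \pi(s,i)=\prod_{k=1}^m\pi^{i_k}(s_k).$$
For fixed $i$, the function $f_q(\cdot,i)$ is a product of conditional densities, so $\int_{\mathcal S}f_q(s,i)\,ds\le1$. Any choice of these conditional densities defines a clock. A mixture of clocks is again a clock, with intensity equal to the posterior mean of the component intensities.

A *twist* is a clock used with the original selection rule $\pi_0^j=p^j/p$. Its component intensities are $\lambda p^j$ with $\lambda=q/p$. This is the class of Giesecke & Shkolnik (2011), except that we do not require $\lambda\ge1$.

If $f_q>0$, then $Y=\mathbb 1(\xi)\,\phi/(f_q\pi)$ is an unbiased estimator of $y$. With $h=\phi/\sqrt\pi$, its second moment is
$$M(q,\pi)=\sum_{i\in\mathcal I}\int_{\mathcal S}\frac{h(s,i)^2}{f_q(s,i)}\,ds .$$
Let $G(i)=\int_{\mathcal S}h(s,i)\,ds$. By the Cauchy–Schwarz inequality, every clock satisfies
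$$M(q,\pi)\ge V(\pi):=\sum_{i\in\mathcal I}G(i)^2. \tag{1}$$
Conversely, direct substitution shows that
$$f_q\ge\frac{h}{KG}\ \text{ on }\mathcal S\times\mathcal I\quad\Longrightarrow\quad M(q,\pi)\le K\,V(\pi)\le K\inf_{q'}M(q',\pi). \tag{2}$$
Both upper bounds below are obtained from (2).

## 3 A random constant shift

Draw $b$ from the exponential distribution with mean $m$, and use the total intensity $p+b$. Call the mixture clock $q_\circ$. Let $e_l$ be the $l$th elementary symmetric polynomial, with $e_0=1$. Integrating out $b$ gives
$$\frac{f_{q_\circ}}{f_p}=\frac1m\sum_{l=0}^m\frac{l!\;e_l\big(1/p(s_1),\dots,1/p(s_m)\big)}{(s_m+1/m)^{l+1}}. \tag{3}$$
The likelihood ratio thus involves the intensity only at the event times.

A *birth model* has a deterministic total rate $R_k$ for the $k$th event, shared equally by the survivors.

**Theorem 3.1.** *Suppose that the intensities and the selection probabilities depend only on the ordered list of past names. Then*
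$$M(q_\circ,\pi)\le e(m+1)\inf_qM(q,\pi).$$
*In a birth model with $\pi=\pi_0$, the estimator satisfies $Y\le e(m+1)\,y$ on every path.*

The proof rests on an inequality that relates the sum in (3) to a tail probability.

**Lemma 3.2.** *Let $X_1,\dots,X_m$ be independent exponential variables with means $u_1,\dots,u_m$. Then*
$$\frac1{\mathbb P(X_1+\dots+X_m\le1)}\le\sum_{l=0}^m l!\,e_l(u).$$

## 4 A random walk shift

### 4.1 The measure change

To handle intensities that depend on event times, we let the shift vary over time.

1. Draw $B$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$.
2. Draw a Markov chain $U_1,\dots,U_B$ on $\{-5m,\dots,5m\}$. Its initial law is uniform, and it moves from $u$ to $v$ with probability proportional to $2^{-|u-v|}$.
3. Put $b(t)=BU_l$ for $(l-1)/B<t\le l/B$, and use the total intensity $(p(t)+b(t))^+$.

Call the mixture clock $q_*$. The law of $b$ depends only on $m$. Since $b=0$ has positive probability, $f_{q_*}>0$ and the estimator is unbiased in every model.

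### 4.2 Comparison with all clocks

**Assumption 4.1.** *There are constants $H\ge m$, $L\ge0$ and $\varepsilon\ge0$, with $HL\le m^2$, such that $p\le H$ and*
$$\big|\log p^j(s_k;s,i)-\log p^j(s_k';s',i)\big|\le L\max_{l\le k}|s_l-s_l'|+\varepsilon \tag{4}$$
*for all $s,s'\in\mathcal S$, $i\in\mathcal I$, $k\le m$ and $j\notin\{i_1,\dots,i_{k-1}\}$.*

Condition (4) compares only histories with the same list of names. It does not restrict the jump of an intensity at an event. The term $\varepsilon$ accommodates time dependence that is continuous but not Lipschitz.

Call a selection rule *regular* if (4) holds for $\pi^j$ with the right side doubled. The total intensity $p$ inherits (4), so $\pi_0$ is regular. So is every rule that depends only on the list of past names.

**Theorem 4.2.** *Under Assumption 4.1, put*
$$K=22e^{11}m^3\exp\big(46\sqrt{HL}+5H\varepsilon\big).$$
*For every regular selection rule, $f_{q_*}\ge h/(KG)$ on $\mathcal S\times\mathcal I$. Consequently,*
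$$V(\pi)\le\inf_qM(q,\pi)\le M(q_*,\pi)\le K\,V(\pi).$$

The proof explains why an additive shift is appropriate. A linear tilt of exponential holding times adds a constant to each rate. For a function that is Lipschitz in the maximum norm of the event times, the relevant constants form a sequence of total variation $O(HL)$. Approximating them on $B$ time intervals costs $O(HL/B)$ in log-likelihood, and guessing the approximation costs a further $O(B+HL/B+\log m)$. The choice $B\approx\sqrt{HL}$ balances these terms.

**Remark 4.3.** Without Assumption 4.1, we still have $f_{q_*}\ge f_{p+c}/(11em^2)$ for every constant $c\in[0,5m]$. To see this, keep the component with $B=1$ and $U_1=\lceil c\rceil$. Thus in any model, $q_*$ loses at most a polynomial factor against plain Monte Carlo and against every shift in the range considered by Giesecke & Shkolnik (2011).

## 5 Asymptotic optimality

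Let $m=\lceil\mu n\rceil$ for fixed $\mu\in(0,1)$. An estimator is *asymptotically optimal* if $\log M/\log y\to2$ as $n\to\infty$.

Call a sequence of models *regular* if $p\le H=O(n)$ and, for every $\varepsilon>0$, condition (4) holds with some $L$ independent of $n$. For such a sequence, Theorem 4.2 with $\pi=\pi_0$ holds with $\log K=o(n)$. Every twist has $M\ge y^2$ and $M\ge V(\pi_0)$, so we obtain the following.

**Corollary 5.1.** *For a regular sequence with $\limsup n^{-1}\log y<0$, the following are equivalent:*

1. *Some sequence of twists is asymptotically optimal.*
2. *The twist $q_*$ is asymptotically optimal.*
3. $\log V(\pi_0)/\log y\to2$.

Now let $\pi$ depend only on past names, so that the list $I$ can be drawn in advance. Then $G(i)=y\,\mathbb P(I=i\mid\xi)/\sqrt{\pi(i)}$, and Theorem 4.2 takes a simple form.

**Corollary 5.2.** *Under Assumption 4.1, for any such $\pi$, the estimator based on $q_*$ satisfies*
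$$Y\le Ky\,\frac{\mathbb P(I=i\mid\xi)}{\pi(i)}\quad\text{on }\{I=i\}.$$
*In particular, suppose the pool is homogeneous: all survivors have the same intensity, which depends only on time and past event times. Then $Y\le Ky$ for $\pi=\pi_0$.*

The last statement holds because $\pi_0$ and $\mathbb P(I=\cdot\mid\xi)$ are both uniform. For homogeneous pools with $H=O(n)$, $L=O(1)$ and $\varepsilon=0$, the relative second moment is therefore $\exp(O(\sqrt n))$. No most likely path has to be computed, and such a path need not be unique.

**Example 5.3.** Let a survivor have intensity
$$p^j(t)=a_j(t)+\sum_{k:S_k<t}g_{j,I_k}(t-S_k). \tag{5}$$
Suppose that $\log a_j$ is $L/2$-Lipschitz, and that each kernel either vanishes identically or has an $L/2$-Lipschitz logarithm. Then (4) holds with $\varepsilon=0$, for any contagion network.

The test model (41)–(42) of Giesecke & Shkolnik (2011) has the form (5) once its idiosyncratic Brownian motions are integrated out. This does not change the law of the events. In their notation,
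$$a_j=w^j\nu^0+\nu_0^j\psi_j'+\kappa^j\bar\nu^j\psi_j,\qquad g_{j,l}=\delta^j\Delta^l\psi_j',$$
where $\psi_j'=1-\kappa^j\psi_j-\tfrac12(\sigma^j\psi_j)^2$ and $\psi_j(0)=0$. Indeed, the event history reweights the Brownian motion of a survivor by $\exp(-\int_0^t\nu^j)$. The conditional mean of $\nu^j_t$ is thus $-\partial_t\log\mathbb E\exp(-\int_0^t\nu^j)$ with the jumps held fixed, and the standard affine formula applies.

On $[0,1]$ we have $|\psi_j''/\psi_j'|\le\kappa^j+(\sigma^j)^2$. Suppose the parameters and $\sum_l\Delta^l$ are bounded, and the $\nu_0^j$ are bounded away from zero. The sequence is then regular for each continuous path of the common factor $\nu^0$. Without the common factor, $L=O(1)$ and $\varepsilon=0$.

Remark 4.2 of Giesecke & Shkolnik (2011) suggests that a common twist suffices because $\xi$ ignores the identities of the names. For asymptotic optimality, this fails even without contagion.

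**Proposition 5.4.** *Let $n$ be even and the event times be independent exponentials, half with rate $a_1$ and half with rate $a_2\ne a_1$. Suppose $1-\frac12(e^{-a_1}+e^{-a_2})<\mu<1$. There is $c>0$ such that $\inf_qM(q,\pi_0)\ge e^{cn}y^2$ for large $n$. No sequence of twists is asymptotically optimal.*

## 6 The cost of not knowing the model

Call a clock *model-free* if $q(t)$ is a fixed functional of $t$, the past events, and the paths of $p^1,\dots,p^n$ on $[0,t]$. The functional may depend on $n,m,H,L$, but it has no access to pilot runs. Both $q_\circ$ and $q_*$ are model-free. The *regret* of a clock in a given model is
$$M(q,\pi_0)\big/\inf_{q'}M(q',\pi_0).$$

**Theorem 6.1.** *Let $q$ be a model-free clock.*

*(a) Suppose $n>m$ and $400/m\le L\le m/8$. In some model satisfying Assumption 4.1 with this $L$, $H=8m$ and $\varepsilon=0$, the regret is at least $2^{\lfloor\sqrt{Lm}/20\rfloor-3}$.*

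*(b) The supremum of the regret over all birth models, with unrestricted rates, is at least $m/(3e^2)$.*

*(c) If $q$ does not use the observed intensities, the supremum in (b) is at least $2^m$.*

For $H=8m$, $\varepsilon=0$ and fixed $L>0$, the logarithm of the minimax regret is therefore of exact order $\sqrt m$. For the models of Theorem 3.1, the minimax regret itself is of exact order $m$.

Part (c) covers the Poisson measure change of Giesecke & Shkolnik (2011), even with a random and time-dependent rate. Thus Theorem 3.1 has no analogue for that scheme.

## 7 IS algorithm

One replication under $q_*$ has three steps.

1. Draw $b$ as in Section 4.1.
2. Simulate with total intensity $(p+b)^+$ and selection rule $\pi$ until $\min(S_m,1)$. If $\xi$ fails, return $0$.
3. Otherwise return $\pi_0(S,I)/(\pi(S,I)D)$, where
$$D=\sum_{b'}\Pr(b=b')\prod_{k=1}^m\Big(1+\frac{b'(S_k)}{p(S_k)}\Big)^+\exp\Big(-\int_0^{S_m}\max\{b'(t),-p(t)\}\,dt\Big).$$

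For fixed $B$, the summand factors over the time intervals. The forward recursion for a hidden Markov chain therefore evaluates the sum, and two linear sweeps apply the kernel $2^{-|u-v|}$. The total work is $O(m^2\log m)$ arithmetic operations, plus $O(m^2)$ one-dimensional integrals along the simulated intensity path. These integrals are explicit when the shift is nonnegative.

Under $q_\circ$, the quantity $D$ is given by (3) and takes $O(m^2)$ operations.

## 8 Conclusion

Under Assumption 4.1, an additive shift drawn without reference to the model competes with every clock. With a fixed Lipschitz constant and total intensity of order $n$, the loss is $\exp(O(\sqrt n))$, and this order is unavoidable for model-free clocks. The model-specific work lies in choosing the names and in sampling any exogenous factors. The constants in Theorem 4.2 are large, and we have not tested the scheme numerically.

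## A Proofs

We use two standard facts. Marginals and convolutions of log-concave functions are log-concave (Prékopa 1973). A real variable with a log-concave density falls on each side of its mean with probability at least $1/e$ (Lovász & Vempala 2007, Lemma 5.4).

**Proof of Lemma 3.2.** For a possibly empty list $u$ of means, let $\Sigma$ be the corresponding sum of exponentials. For integers $j\ge0$, put
$$F_j(u;t)=\mathbb E\big[(t-\Sigma)^j\mathbb 1(\Sigma\le t)\big]/j!,\qquad F_j(u)=F_j(u;1).$$
As a convolution of log-concave functions, $F_j(u;\cdot)$ is log-concave. Hence so is $g(x)=F_j(u;1-x)/F_j(u)$ on $[0,\infty)$. We have $g(0)=1$ and $\int_0^\infty g=a:=F_{j+1}(u)/F_j(u)$.

The function $g(x)-e^{-x/a}$ has integral zero and changes sign at most once, from positive to negative. Its integral against a decreasing function is thus nonnegative. (This is the Laplace transform comparison of reliability theory; see Klefsjö 1983.) Appending a mean $v$ to the list gives
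$$\frac{F_j(u,v)}{F_j(u)}=\int_0^\infty g(x)\frac{e^{-x/v}}v\,dx\ge\frac1{1+v/a}.$$
Equivalently,
$$\frac1{F_j(u,v)}\le\frac1{F_j(u)}+\frac v{F_{j+1}(u)}.$$
For the empty list, $1/F_j=j!$. Since $e_l(u,v)=e_l(u)+ve_{l-1}(u)$, induction yields $1/F_j(u)\le\sum_l(j+l)!\,e_l(u)$. Take $j=0$. □

**Proof of Theorem 3.1.** Fix $i$. The total rates $R_1,\dots,R_m$ and the factors $\pi_0$ and $\pi$ do not depend on $s$. Hence $h/G=f_p/F$, where $F=\int_{\mathcal S}f_p$ is the probability in Lemma 3.2 with $u_k=1/R_k$. By (3) and $s_m<1$,
$$\frac{f_{q_\circ}}{f_p}\ge\frac{\sum_ll!\,e_l(u)}{m(1+1/m)^{m+1}}\ge\frac1{e(m+1)F}.$$
Now apply (2). In a birth model with $\pi=\pi_0$, we have $F=y$ and $Y=\mathbb 1(\xi)f_p/f_{q_\circ}$. □

Theorem 4.2 requires two lemmas. The first is a small-ball estimate that is uniform in the rates.

**Lemma A.1.** *Let $X_1,\dots,X_m$ be independent exponentials with means $z_k$. Let $T_k$ and $Z_k$ be the partial sums of the $X_k$ and the $z_k$, and suppose $Z_m\le1$. For every integer $B\ge1$ and every $\eta\ge0$,*
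$$\mathbb E\big[e^{\eta(T_m-Z_m)};\ T_m<Z_m,\ \|T-Z\|\le2/B\big]\ge\frac{e^{-8B}}{1+\eta/B}.$$

**Proof.** Put $\delta=1/B$. Make $k$ a singleton group if $(Z_{k-1},Z_k]$ contains one of the points $\delta,\dots,(B-1)\delta$. Group the other indices into maximal consecutive runs. There are $d\le2B-1$ groups, and each run has total mean at most $\delta$.

Let $W_l$ be the centered sum over group $l$, and let $E_l=W_1+\dots+W_l$. Consider the event $\mathcal T=\{\max_l|E_l|\le\delta\}$. Since $T_k$ and $Z_k$ increase with $k$, this event implies $\|T-Z\|\le2\delta$. Also $E_d=T_m-Z_m$.

We replace the $W_l$ by uniform variables. Let $g$ be the log-concave density of $W_l$, with maximum $\bar g$ and distribution function $F$. The ratio $g/F$ decreases and $g/(1-F)$ increases. Comparison with a mode gives $g\ge\bar g\min(F,1-F)$.

Put $a_l=1/(2e\bar g)$. Since $1/e\le F(0)\le1-1/e$, we have $\min(F,1-F)\ge1/(2e)$ on $[-a_l,a_l]$. Thus $g$ is at least $1/(2e^2)$ times the uniform density on this interval. Moreover $F(-a_l)>0$, so $a_l$ is at most the mean of the group. Hence $\sum_la_l\le1$. At the cost of a factor $(2e^2)^{-d}$, it suffices to bound $\mathbb E[e^{\eta E_d};E_d<0,\mathcal T]$ for independent uniform $W_l$ on $[-a_l,a_l]$.

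The event $\mathcal T$ occurs if every step has length at most $\delta$ and points toward the origin, with either direction chosen at the origin. Therefore
$$\mathbb P(\mathcal T)\ge\prod_l\tfrac12\min(1,\delta/a_l)\ge2^{-d}e^{-\sum_la_l/\delta}\ge2^{-d}e^{-B}.$$
Given $\mathcal T$, the vector $W$ is uniform on a symmetric convex set. So $E_d$ has a symmetric log-concave density supported in $[-\delta,\delta]$, and $|E_d|$ is stochastically smaller than a uniform variable on $[0,\delta]$. It follows that
$$\mathbb E\big[e^{\eta E_d};E_d<0\mid\mathcal T\big]\ge\frac1{2\delta}\int_0^\delta e^{-\eta t}dt\ge\frac1{2(1+\eta\delta)}.$$
Multiply these bounds and use $2(4e^2)^{2B-1}e^B\le e^{8B}$. □

The second lemma bounds a Lipschitz perturbation of exponential holding times, at a given point, by an exponential density with shifted rates.

**Lemma A.2.** *Let $R\in[0,\infty)^m$, $A\ge0$ and $s\in\mathcal S$. There is $\beta\in\mathbb R^m$ such that*
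$$r_k:=R_k+\beta_k>0,\qquad\|\beta\|\le m+A,\qquad\sum_{k<m}|\beta_{k+1}-\beta_k|\le A,$$
*and, with $\rho(x)=\prod_kr_ke^{-r_kx_k}$, for every integer $B\ge1$,*
$$\rho(x)\int_{\mathcal S}e^{-\langle R,x'-x\rangle-A\|s'-s\|}\,ds'\ge\frac{e^{-8B-5A/B}}{m+1}. \tag{6}$$
*Here $x$ and $x'$ are the increments of $s$ and $s'$.*

**Proof.** Maximize the concave function
$$\sum_k\log z_k-\langle R,z\rangle-A\|Z-s\|$$
over positive vectors $z$ whose partial sums $Z$ satisfy $Z_m\le1$. The maximum is attained, because the function tends to $-\infty$ when a coordinate tends to zero. The optimality conditions give a multiplier $\eta\ge0$ and a subgradient $v$ of the norm with
$$\eta(1-Z_m)=0,\qquad\sum_l|v_l|\le1,\qquad\langle v,Z-s\rangle=\|Z-s\|,$$
$$1/z_k=R_k+\beta_k,\qquad\beta_k:=\eta+A\sum_{l\ge k}v_l .$$
The variation of $\beta$ is at most $A$, and $\beta_k\ge-A$. If $\eta=0$, then $\|\beta\|\le A$. If $\eta>0$, then $Z_m=1$, so some $z_k\ge1/m$ and the corresponding $\beta_k$ is at most $m$. In both cases $\|\beta\|\le m+A$ and $\eta\le m+A$.

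Let $X$ have density $\rho$ and partial sums $T$. The left side of (6) equals
$$\mathbb E\big[\exp(\langle\beta,X-x\rangle-A\|T-s\|);\ T_m<1\big].$$
Summation by parts gives $\langle\beta,X-x\rangle=\eta(T_m-s_m)+A\langle v,T-s\rangle$. Now $\eta s_m\le\eta=\eta Z_m$, and
$$\langle v,T-s\rangle\ge\|Z-s\|-\|T-Z\|\ge\|T-s\|-2\|T-Z\|.$$
The exponent is therefore at least $\eta(T_m-Z_m)-2A\|T-Z\|$. By Lemma A.1, the expectation is at least $e^{-8B-4A/B}/(1+\eta/B)$. Finally, $1+\eta/B\le(m+1)e^{A/B}$. □

**Proof of Theorem 4.2.** Fix $(s,i)$ and suppress $i$. Let $B\ge1$ be the smallest power of two with $B^2\ge HL$. Since $HL\le m^2$, this is one of the values in Section 4.1, and
$$B\le1+2\sqrt{HL},\qquad HL/B\le\sqrt{HL}\le m. \tag{7}$$
We exhibit one component of the mixture that has enough density at $s$.

*Step 1: comparison with exponential holding times.* Write $p(t)$ for the total intensity along $s$, and put $J_k=(s_{k-1},s_k]$. Since $p\le H$, two values of $p$ compared as in (4) differ by at most $H$ times the right side of (4). For $t\in J_k$, define
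$$\tilde p(t)=\inf_{u\in J_k}\{p(u)+HL|t-u|\}.$$
This function is nonnegative and $HL$-Lipschitz on $J_k$, and $p-H\varepsilon\le\tilde p\le p$. Let $R_k$ be its average over $J_k$. Then $\int_0^{s_m}p\ge\langle R,x\rangle$.

Take $s'\in\mathcal S$. For $0<\theta\le1$, the times $s_{k-1}+\theta x_k$ and $s'_{k-1}+\theta x'_k$ differ by at most $\|s'-s\|$. Comparing the intensities at these times and integrating over $\theta$ gives
$$\int_0^{s'_m}p(t;s')\,dt\le\langle R,x'\rangle+HL\|s'-s\|+2H\varepsilon.$$
By (4) and the regularity of $\pi$, the logarithm of $\prod_kp^{i_k}(s_k)/\sqrt\pi$ changes by at most $2m(L\|s'-s\|+\varepsilon)$. As $m\le H$,
$$h(s')\ge h(s)\exp\big(-\langle R,x'-x\rangle-3HL\|s'-s\|-4H\varepsilon\big).$$
Integrate over $s'$ and apply Lemma A.2 with $A=3HL$. This yields $\beta$, $r$ and $\rho$ with
$$\rho(x)\ge\frac{h(s)}{(m+1)G}\exp\big(-8B-15HL/B-4H\varepsilon\big). \tag{8}$$

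*Step 2: a shift indexed by time.* Put $\gamma(t)=r_k-\tilde p(t)$ on $J_k$, and $\gamma(t)=\beta_m$ on $(s_m,1]$. On $J_k$ we have $\gamma=\beta_k+(R_k-\tilde p)$.

The function $R_k-\tilde p$ is $HL$-Lipschitz on $J_k$ and has mean zero there, so it vanishes at some point. Extended by zero outside $J_k$, it has absolute value at most $HLx_k$ and total variation at most $2HLx_k$. Hence $\gamma$ has total variation at most $5HL$, and $|\gamma|\le m+4HL$.

Let $U_l$ be the ceiling of the supremum of $\gamma/B$ over $((l-1)/B,l/B]$. Let $b$ be the corresponding shift. By (7), $|U_l|\le5m$. Moreover $b\ge\gamma$, and
$$\int_0^1(b-\gamma)\,dt\le B+\frac{5HL}B,\qquad\sum_{l<B}|U_{l+1}-U_l|\le B+\frac{5HL}B.$$
On $J_k$ we have $0<r_k\le p+b\le r_k+H\varepsilon+(b-\gamma)$. Therefore
$$f_{(p+b)^+}(s)\ge\rho(x)\exp\big(-B-5HL/B-H\varepsilon\big). \tag{9}$$

*Step 3: the weight of this shift.* There are at most $m$ values of $B$, and there are $10m+1$ initial states. A transition from $u$ to $v$ has probability at least $2^{-|u-v|}/3$. So this component has weight at least
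$$\frac{3^{-B}\,2^{-B-5HL/B}}{m(10m+1)}\ge\frac{\exp(-2B-4HL/B)}{11m^2}. \tag{10}$$
Combining (8), (9) and (10),
$$f_{q_*}(s)\ge\frac{h(s)}{22m^3G}\exp\big(-11B-24HL/B-5H\varepsilon\big).$$
By (7), $11B+24HL/B\le11+46\sqrt{HL}$. This proves the pointwise bound. The rest follows from (1) and (2). □

**Proof of Proposition 5.4.** Consider the fractions of the two classes that have an event by time $1$. By Cramér's theorem, they satisfy a large deviations principle with a continuous, strictly convex rate function on $[0,1]^2$. Hence $-\log y$ is of order $n$. Given $\xi$, the fractions converge in probability to the unique minimizer $\alpha$ subject to $\alpha_1+\alpha_2\ge2\mu$.

The Lagrange conditions give $\alpha_1+\alpha_2=2\mu$ and, for some $\theta>1$,
$$-\log(1-\alpha_l)=\log\big(1+\theta(e^{a_l}-1)\big),\qquad l=1,2. \tag{11}$$
Let $\hat\alpha$ record the fractions of the two classes that appear among the first $m$ events. Since the constraint binds, $\hat\alpha$ also converges to $\alpha$ in probability given $\xi$.

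Without conditioning, Hoeffding's inequality shows that $\hat\alpha$ concentrates exponentially fast at $\alpha^0$, where $-\log(1-\alpha_l^0)=a_lt_0$ and $t_0$ solves $\alpha_1^0+\alpha_2^0=2\mu$. The right side of (11) is strictly concave in $a_l$ and vanishes at zero. Its ratio to $a_l$ therefore differs between the two classes, and $\alpha\ne\alpha^0$.

The event $E=\{\|\hat\alpha-\alpha\|<\frac12\|\alpha-\alpha^0\|\}$ depends only on $I$. It satisfies $\mathbb P(E\mid\xi)\to1$, and $\mathbb P(E)\le e^{-2cn}$ for some $c>0$ and large $n$. Here $\pi_0(i)=\mathbb P(I=i)$, so the Cauchy–Schwarz inequality gives
$$V(\pi_0)=\sum_i\frac{\mathbb P(I=i,\xi)^2}{\mathbb P(I=i)}\ge\frac{\mathbb P(E\cap\xi)^2}{\mathbb P(E)}\ge e^{cn}y^2$$
for large $n$. Apply (1). □

**Proof of Theorem 6.1.** *(a)* We hide a target for the first few event times. It affects the intensities only after those times have been drawn.

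Put $\ell=\lfloor\sqrt{Lm}/20\rfloor\ge1$ and $\delta=1/(16\ell)$. The hypotheses imply $m-1-\ell\ge m/2$, so $A:=L(m-1-\ell)\ge200\ell^2$. For $\omega\in\{0,1\}^\ell$, let $d_\omega(s)$ be the distance in maximum norm from $(s_1,\dots,s_\ell)$ to the box
$$\prod_{k\le\ell}[c_k,c_k+\delta],\qquad c_k=(8k-7+4\omega_k)\delta.$$
Each box consists of increasing vectors with entries in $(0,\frac12)$. The sets $O_\omega=\{d_\omega<\delta\}$ are disjoint.

Define model $\omega$ as follows.

- While name $n$ survives, the total rate is $1$ for the first $\ell$ events and $8m$ afterwards.
- The other survivors share equally a fraction of this rate. The fraction is $\frac12$ for the first $\ell$ events and $\frac12e^{-Ld_\omega}$ afterwards. Name $n$ receives the remainder.
- After name $n$ has its event, the survivors share equally a total rate $\eta\in(0,1)$.

The function $z\mapsto\log(1-\frac12e^{-z})$ is $1$-Lipschitz on $[0,\infty)$, so Assumption 4.1 holds.

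Let $f$ be the density of the event times of a birth model with $\ell$ rates equal to $1$, followed by rates $8m$. Put $u_\omega=fe^{-Ad_\omega/2}$ and $\Gamma_\omega=\int_{\mathcal S}u_\omega$. Clock densities do not depend on $i_m$, so we can sum over that name. The lists whose first $m-1$ entries avoid $n$ then contribute
$$2^{-(m-1)}\operatorname{avg}_i\int_{\mathcal S}\frac{u_\omega(s)^2}{f_q(s,i)}\,ds \tag{12}$$
to $M(q,\pi_0)$. The average is over these initial lists of length $m-1$.

Consider the clock that draws all times from $u_\omega/\Gamma_\omega$, regardless of the names. Its density is bounded below on $\mathcal S$, and $f_p=O(\eta)$ on the remaining lists. For small $\eta$ and every $\omega$, its second moment is thus at most $2\cdot2^{-(m-1)}\Gamma_\omega^2$.

Next we locate the mass of $u_\omega$. In the birth model, given $s_\ell\le\frac12$, the remaining events finish by time $1$ with probability at least $\frac34$, by Markov's inequality. Hence
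$$\int_{O_\omega}u_\omega\ge\tfrac34e^{-1/2}\delta^\ell\ge\frac{\delta^\ell}4,\qquad\int_{\mathcal S\setminus O_\omega}u_\omega\le\frac{e^{-A\delta/2}}{\ell!}\le(16e^{-21/4})^\ell\delta^\ell\le\frac{\delta^\ell}4.$$
So $\int_{O_\omega}u_\omega\ge\Gamma_\omega/2$.

For a model-free clock and fixed $i$, the first $\ell$ conditional densities in $f_q(\cdot,i)$ do not depend on $\omega$. Let $a_\omega(i)$ be the mass that their product assigns to $O_\omega$. Then $\sum_\omega a_\omega(i)\le1$, so the average of $1/a_\omega(i)$ over $\omega$ is at least $2^\ell$.

By the Cauchy–Schwarz inequality, the integral in (12) is at least $\Gamma_\omega^2/(4a_\omega(i))$. Averaging over $i$ and $\omega$, we find an $\omega$ for which (12) is at least $2^{\ell-2}\,2^{-(m-1)}\Gamma_\omega^2$. The regret in that model is at least $2^{\ell-3}$.

*(b)* In a birth model, drawing the times from their conditional law given $\xi$ is a twist with second moment $y^2$. Suppose that $q$ has regret at most $r$ in every birth model. For its sampling law $\mathbb Q$ and any event $E$, the Cauchy–Schwarz inequality gives
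$$\mathbb P(E\mid\xi)^2\le r\,\mathbb Q(E). \tag{13}$$
Let $\mathbb P_k$ have its first $k$ rates equal to $\eta$ and the others equal to $1/\eta$. Let $\mathbb Q_k$ be the corresponding sampling law. The events $E_k=\{S_{k-1}\le1-1/m<S_k<1\}$ are disjoint. Since $q$ is model-free, $\mathbb Q_k(E_k)=\mathbb Q_m(E_k)$, so these probabilities sum to at most $1$.

As $\eta\to0$, the law of $(S_1,\dots,S_k)$ under $\mathbb P_k(\cdot\mid\xi)$ converges in total variation to that of $k$ uniform order statistics. Thus
$$\mathbb P_k(E_k\mid\xi)\to\frac km\Big(1-\frac1m\Big)^{k-1}\ge\frac k{em}.$$
Summing (13) over $k$ gives $r\ge\sum_kk^2/(em)^2\ge m/(3e^2)$.

*(c)* Now $\mathbb Q$ is the same in all birth models. For $\omega\subset\{1,\dots,m\}$, take $R_k=1$ for $k\in\omega$ and $R_k=1/\eta$ otherwise. Let $E_\omega$ be the event that $\xi$ occurs and that $S_k-S_{k-1}>\sqrt\eta$ exactly for $k\in\omega$. These $2^m$ events are disjoint. In model $\omega$, the conditional probability of $E_\omega$ given $\xi$ tends to $1$ as $\eta\to0$. Summing (13) gives $r\ge2^m$. □
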